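# The Price of Multiple Control Frequencies

Claude

*Autonomous unpublished manuscript*

## Abstract

When the action variables of a control task are updated at different frequencies, even the optimal action-persistent policy earns less than an unconstrained one. Existing bounds on this loss assume a common update grid, and become vacuous when the clocks rarely tick together. In this paper, we determine the worst-case loss up to constant factors for every vector of frequencies and phases. It is a power of an *effective frequency*, which for integer frequencies is a greatest common divisor with a penalty on the Bézout coefficients. For deterministic Lipschitz tasks with $m$ clocks of frequency about $N$, the loss is of order $N^{-1}$ for identical clocks, $N^{-m/(2m-1)}$ for typical frequencies, and $N^{-1/2}$ when one of the identical clocks is sped up to $N+1$. The same formula covers noisy tasks and sparsely interacting variables. When the phases cannot be aligned, equal frequencies become the worst choice and the equal-tempered frequencies $N2^{(k-1)/m}$ are optimal, both up to constants.

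## 1 Introduction

Many control systems have several actuators, each with its own clock. Lee, Lee and Kim [11] modeled them as factored-action MDPs (FA-MDPs) in which the $k$-th action variable is held for $c^k$ steps. They showed that an optimal policy can be taken to be periodic with period $L=\mathrm{LCM}(c^1,\dots,c^m)$, and gave algorithms to find it. This leaves a question for the designer who chooses the clocks: *how good is that optimal policy, as a function of the frequencies?*

There are two natural guesses. The system might behave like its slowest clock, or like the much slower clock that ticks every $L$ steps, when all variables can change together. Bounds for a single frequency [9, 10, 13, 14] only guarantee the second. In general both guesses are wrong by polynomial factors.

In this paper, we answer the question for all frequencies at once. We first show by an example that speeding up one actuator can greatly increase the loss. We then define the effective frequency $\Omega$ and introduce Coincidence Rounding, which makes any control persistent by switching only when all clocks *nearly* coincide. It loses $O(\Omega^{-\beta})$, where $\beta$ is the exponent for a single clock, and we prove a matching lower bound for every choice of clocks. Finally, we evaluate $\Omega$ for nearly harmonic, random and unaligned clocks. To our knowledge, no sharp rate for general multiple frequencies was known before.

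## 2 Preliminaries

Let $\mathcal A=\mathcal A^1\times\dots\times\mathcal A^m$, where each $\mathcal A^k$ is finite with at least two elements. To compare frequencies, we describe a *task* in continuous time, with the discount horizon as the unit:

$$ds_t=f(s_t,a_t)\,dt+\sigma(s_t)\,dW_t,\qquad J(a)=\mathbb E\int_0^\infty e^{-t}r(s_t,a_t)\,dt. \tag{1}$$

Here $s_0\in\mathbb R^d$ is given, $W$ is a $d$-dimensional Brownian motion, and a *control* is a progressively measurable $\mathcal A$-valued process. Let $V^*=\sup_aJ(a)$. We assume that $f,\sigma,r$ are bounded by 1 and 1-Lipschitz in $s$, in the Euclidean or Frobenius norm. We also assume the usual discounting condition $\mathrm{Lip}(f)+\frac12\mathrm{Lip}(\sigma)^2\le\lambda$ for a fixed $\lambda\in(0,1)$.

We consider two kinds of task classes, each with an exponent $\beta$.

- The class $\mathcal D$ consists of the deterministic tasks ($\sigma=0$), and has $\beta=1$.
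- For $\beta\in[\frac12,1]$, the class $\mathcal C_\beta$ consists of the tasks in which each $g=f(\cdot,a)$ and $g=r(\cdot,a)$ satisfies

$$|g(s+y)+g(s-y)-2g(s)|\le2|y|^{2\beta}\quad\text{for all }s,y. \tag{2}$$

Thus $\mathcal C_{1/2}$ contains all the Lipschitz tasks above, and $\mathcal C_1$ those with second derivatives bounded by 2.

**Definition 1.** (Persistent control) *Given frequencies $\omega\in[1,\infty)^m$ and phases $\theta\in\mathbb R^m$, the ticks of clock $k$ are the times $t$ with $\omega_kt+\theta_k\in\mathbb Z$. A control is persistent if it is right-continuous and each $a^k$ changes only at ticks of clock $k$. The initial action is free. Let $V^*_{\omega,\theta}$ be the supremum of $J$ over persistent controls. The worst-case loss of a class is*

$$\mathcal E(\omega,\theta)=\sup_{\text{tasks in the class}}\big(V^*-V^*_{\omega,\theta}\big).$$

**Remark.** Sampling (1) with step $h$ gives an FA-MDP $\mathcal M_h$ with $\gamma=e^{-h}$, whose transition $P$ and reward $R$ result from holding an action for time $h$. The $c$-persistent policies of [11] correspond to $\omega_k=1/(hc^k)$ and $\theta=0$.

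Constants $C$, and those implicit in $\asymp$, depend only on $m,|\mathcal A|,d,\lambda,\beta$. They never depend on $\omega$ or $\theta$. We write $\langle x\rangle$ for the distance from $x$ to $\mathbb Z$. Proofs are deferred to the appendices.

## 3 The Loss from Multiple Action Persistences

Consider two variables $a^1,a^2\in\{\pm1\}$ and the dynamics $\dot s=a^1$ with $s_0=0$. The agent pays for $|s|$ and for the time during which $a^1\ne a^2$. With $\omega=(N,N)$, it reverses both variables at every tick and loses $O(1/N)$.

Now speed up the second clock to $N+1$. For most of the horizon the ticks of the two clocks are order $1/N$ apart, so each reversal costs order $1/N$. Reversing every $T$ time units costs about $T+1/(NT)$, which is at least $N^{-1/2}$. The cause is the slow beat $\omega_2-\omega_1$. The following definition accounts for all beats.

**Definition 2.** (Effective frequency) *Let $\beta>0$. For $n\in\mathbb Z^m$, put $\|n\|_\omega=\sum_k|n_k|\omega_k$. Call $n$ a beat if $|n\cdot\omega|\ge1$ or $\langle n\cdot\theta\rangle\ge\frac14$. Define*

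$$H(n)=\max\Big\{|n\cdot\omega|,\ \|n\|_\omega^{1/(1+\beta)}\Big\},\qquad \Omega=\Omega(\omega,\theta)=\min_{n\text{ a beat}}H(n). \tag{3}$$

**Remark.** Unit vectors are beats, so $1\le\Omega\le\min_k\omega_k$. In $\mathcal M_h$, every $n\cdot\omega$ is a multiple of $1/(Lh)$, so $\Omega\ge1/(Lh)$. Hence $\Omega$ lies between the two guesses of Section 1. For integer $\omega$ and $\theta=0$, dropping the second term of $H$ turns (3) into $\gcd(\omega)$.

### 3.1 Near-coincidences of the clocks

The first step is to find short windows that contain a tick of every clock and recur at a rate comparable to $\Omega$.

**Theorem 1.** *Let $\beta>0$ and $\Omega\ge2$. Put $K=m^{3/2}2^{m(m-1)/4}$ and $D=(2K+3)/\Omega$. For every $j\ge1$ and every $k$, there is a tick $t_{j,k}\in(jD,(j+1)D)$ of clock $k$ such that the windows $I_j=[\min_kt_{j,k},\max_kt_{j,k}]$ satisfy*

$$\Big|[0,t]\cap\bigcup_jI_j\Big|\le4(1+t)^2\,\Omega^{-\beta}\quad\text{for all }t\ge0. \tag{4}$$

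### 3.2 Coincidence Rounding and its optimality

Let $a^\circ$ be any control. Put $u_0=t_{0,k}=0$ and $u_j=\min I_j$ for $j\geq1$. We define joint actions $b_j$ by a causal form of sum-up rounding [14], breaking ties in a fixed order:

$$b_j=\arg\max_{b\in\mathcal A}\Delta_b(u_j),\qquad \hat a_t=b_j\ \text{ on }[u_j,u_{j+1}),\qquad \Delta_b(t)=\int_0^t\big(\mathbb 1\{a^\circ_u=b\}-\mathbb 1\{\hat a_u=b\}\big)du. \tag{5}$$

Thus $b_j$ is the joint action that is owed the most time. *Coincidence Rounding* is the persistent control $a$ in which variable $k$ switches to $b_j^k$ at time $t_{j,k}$. Its schedule does not depend on $L$, and the frequencies need not be commensurate.

**Theorem 2.** *Let $\Omega\ge2$. For every task in $\mathcal D$ or $\mathcal C_\beta$ and every control $a^\circ$, Coincidence Rounding satisfies $|J(a)-J(a^\circ)|\le C\,\Omega^{-\beta}$.*

To state the converse, fix surjections $\chi_k:\mathcal A^k\to\{\pm1\}$. Let $\mathrm{dis}(a)=0$ if the signs $\chi_k(a^k)$ are all equal, and $\mathrm{dis}(a)=1$ otherwise. The *regulator task* extends our example:

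$$\dot s=\chi_1(a^1),\qquad s_0=0,\qquad r(s,a)=-\tfrac12\min(|s|,1)^\beta-\tfrac12\,\mathrm{dis}(a). \tag{6}$$

**Theorem 3.** (Main result) *For each of the classes $\mathcal D$ and $\mathcal C_\beta$, and for all $\omega$ and $\theta$,*

$$\mathcal E(\omega,\theta)\asymp\Omega(\omega,\theta)^{-\beta}.$$

*Moreover, for every $\beta>0$, the single task (6) has $V^*-V^*_{\omega,\theta}\asymp\Omega(\omega,\theta)^{-\beta}$ for all $\omega$ and $\theta$.*

**Remark.** Taking $\beta=1$, one fixed task is the hardest in $\mathcal D$, up to constants, for all clocks simultaneously. Taking $\beta=2$ shows that the effect is not caused by the kink in $|s|$. With a quadratic cost, the loss is of order $N^{-2}$ at $\omega=(N,N)$ and $N^{-2/3}$ at $\omega=(N,N+1)$.

The result can also be stated entirely in discrete time.

**Corollary 1.** *Let $\omega_k=1/(hc^k)\ge1$ and $\theta=0$. The optimal $c$-persistent policy of $\mathcal M_h$ has value $V^*_{\omega,0}$. Its worst-case gap to the optimal non-persistent policy of $\mathcal M_h$ is at most $C\Omega^{-\beta}$, and is at least $\Omega^{-\beta}/C$ whenever $\max_kc^k\ge C$.*

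In factored tasks, each term of the dynamics or the reward often involves only a few variables. Let $\mathcal F$ be a family of nonempty sets covering $\{1,\dots,m\}$. Call a task *$\mathcal F$-factored* if $f=\sum_{F\in\mathcal F}f_F(s,a^F)$ and $r=\sum_{F\in\mathcal F}r_F(s,a^F)$. Each term must be bounded by 1, be 1-Lipschitz and, in $\mathcal C_\beta$, satisfy (2).

**Corollary 2.** *Over the $\mathcal F$-factored tasks of a class, the worst-case loss is $\asymp\max_B\Omega(\omega_B,\theta_B)^{-\beta}$, where $B$ ranges over the connected components of the hypergraph $\mathcal F$.*

The slowest-clock guess is therefore right when the variables enter additively. On the other hand, a chain of pairwise interactions is already as costly as a full interaction.

## 4 Choosing the Frequencies

By Theorem 3, comparing clocks is a problem in arithmetic. We start with two nearly harmonic clocks.

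**Corollary 3.** *Let $N\ge2$, let $q\ge1$ be an integer, and let $0\le\delta\le1$. For $\omega=(N,qN+\delta)$ and each class,*

$$\mathcal E(\omega,0)\asymp N^{-\beta}+\Big(\frac{\delta}{qN}\Big)^{\beta/(1+\beta)}.$$

With $\delta=1$, the second clock must run at frequency of order $N^{1+\beta}$ before it is as good as a synchronized clock of frequency $N$.

Next we consider typical frequencies, which may have very different magnitudes.

**Theorem 4.** *Let $m\ge2$ and $0<\beta\le1$. Let $N_1\le\dots\le N_m$ be positive integers, and let the $\omega_k$ be independent and uniform on $\{N_k,\dots,2N_k-1\}$. Put*

$$\Lambda=\min_{1\le j\le m}(N_1\cdots N_j)^{1/(j+\beta(j-1))}.$$

*For $\varepsilon\in(0,1)$, with probability at least $1-C\varepsilon^{2+\beta}-CN_2^{-1/3}$, we have $\varepsilon\Lambda\le\Omega(\omega,\theta)\le4m\Lambda$ for all $\theta$.*

When all $N_k=N$, the minimum is at $j=m$, so the typical loss is of order $N^{-\beta m/(m+\beta(m-1))}$.

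Finally, suppose that the designer chooses the frequencies but cannot align the phases. The agent still knows the phases. Let $\underline\Omega(\omega)=\min_{n\ne0}H(n)$.

**Theorem 5.** *Let $m\ge2$, $\beta>0$ and $N\ge1$. We have $\Omega(\omega,\theta)\ge\underline\Omega(\omega)$ for all $\theta$, with equality on at least half of $[0,1)^m$. For all $\omega\in[N,2N]^m$,*

$$N^{1/(1+\beta)}\le\underline\Omega(\omega)\le4m\,N^{m/(m+\beta(m-1))}.$$

*The equal frequencies $\omega_k=N$ attain the lower bound within a factor of 2. The equal-tempered frequencies $\omega_k=N2^{(k-1)/m}$ attain the upper bound within a factor of $4m$.*

## 5 Related Works

**Loss from a Single Persistence.** Metelli et al. [13] bound the loss from one persistence in Lipschitz MDPs. Zhong and Ouyang [16] find its leading coefficient for finite-state jump processes. Krylov [10] and Jakobsen et al. [9] give rates for diffusions, and also allow $\sigma$ to be controlled, which we do not. Sager et al. [14] prove that sum-up rounding has error linear in the mesh of a common grid, and our Theorem 2 builds on their argument. All of these works change the whole action at once, and we claim no novelty for $m=1$. Our most pessimistic exponent for $\mathcal C_{1/2}$, namely $1/3$, is also the one in the switching-cost approximation of Barles and Jakobsen [2].

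**Multiple Frequencies.** The model is that of Lee et al. [11], who solve it for a given $c$ and observe empirically that larger persistences reduce performance. Linear sampled-data theory treats multirate design [6], asynchronous sampling [15] and the effect of phase offsets [8] for a given linear plant and given clocks. We know of no sharp high-frequency rate for general frequency vectors in this literature.

**Linear Flows on Tori.** Theorem 1 rests on the classical transference principle behind the quantitative Kronecker theorem [5, 7], which we obtain by Babai's rounding [1]. The closest use of this duality is in estimating how fast a linear flow fills a torus [3, 4]. Our flow may be exactly resonant and need not fill the torus. The notion of a beat separates harmful resonances from harmless ones, and the two terms of $H$ weigh waiting against miscoordination.

## 6 Examples

Table 1 collects the rates given by Theorems 3–5.

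| Clocks | $\mathcal D$ and $\mathcal C_1$ | $\mathcal C_{1/2}$ |
|---|---|---|
| $(N,\dots,N)$, $\theta=0$ | $N^{-1}$ | $N^{-1/2}$ |
| Typical in $[N,2N)^m$, any phases | $N^{-m/(2m-1)}$ | $N^{-m/(3m-1)}$ |
| Equal-tempered, worst phases | $N^{-m/(2m-1)}$ | $N^{-m/(3m-1)}$ |
| $(N,\dots,N,N+1)$, $\theta=0$ | $N^{-1/2}$ | $N^{-1/3}$ |
| $(N,\dots,N)$, worst phases | $N^{-1/2}$ | $N^{-1/3}$ |

Table 1: Order of the worst-case loss for $m\ge2$.

Table 2 evaluates (3) directly. In its last three rows the clocks coincide only once per horizon, so common-grid bounds give nothing. Among these rows, the effective frequency increases even though $L$ increases.

| $\omega$ | $L$ | Minimizing beat | $\Omega$ |
|---|---|---|---|
| (1000, 1000) | 1 | (1, 0) | 1000 |
| (1000, 1500) | 6 | (−1, 1) | 500 |
| (1000, 1001) | 1,001,000 | (−1, 1) | 44.7 |
| (1000, 1619) | 1,619,000 | (−8, 5) | 126.9 |
| (1000, 10001) | 10,001,000 | (−10, 1) | 141.4 |

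Table 2: Effective frequencies for $\beta=1$, $\theta=0$ and $h=1/\mathrm{LCM}(\omega)$.

## 7 Discussion and Conclusion

We showed that, in the worst case, a system with multiple control frequencies performs like a single clock of frequency $\Omega$, and we gave $\Omega$ explicitly. The upper and lower bounds match for all frequencies, phases and interaction structures. A particular task may lose much less than the worst case, and we have not optimized the dependence of the constants on $m$ and $|\mathcal A|$. Continuous action sets and action-dependent noise are not covered here.

## Broader Impact

This work is theoretical. It suggests that raising the rate of one controller in a coupled system should be checked against the other clocks, since it can reduce the best achievable performance.

# Supplementary Material

## Appendix A Proof of Theorem 1

**Lemma 1.** *If $\Omega\ge2$, then for all $n\in\mathbb Z^m$ and $t\ge0$,*

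$$\langle n\cdot(t\omega+\theta)\rangle\le\max\Big\{\frac{|n\cdot\omega|}{\Omega},\ \frac{2(1+t)\|n\|_\omega}{\Omega^{1+\beta}}\Big\}.$$

*Proof.* If $n$ is a beat, then $H(n)\ge\Omega$ and the right side is at least 1. Otherwise $\rho=\max\{|n\cdot\omega|,4\langle n\cdot\theta\rangle\}<1$, and the left side is at most $(1+t)\rho$. We may assume $\rho>0$.

Let $j=\lceil1/\rho\rceil$, so that $1\le j\rho<2$. If $\rho=|n\cdot\omega|$, then $|jn\cdot\omega|\ge1$. If not, then $j\langle n\cdot\theta\rangle\in[\frac14,\frac12)$, so $\langle jn\cdot\theta\rangle\ge\frac14$. In both cases $jn$ is a beat. Since $|jn\cdot\omega|<2\le\Omega$, we must have $j\|n\|_\omega\ge\Omega^{1+\beta}$. Hence $\rho<2/j\le2\|n\|_\omega\Omega^{-1-\beta}$. □

**Lemma 2.** (Classical; see [1, 7]) *Let $\|\cdot\|$ be an inner-product norm on $\mathbb R^m$, with dual norm $\|\cdot\|_*$. If $\langle n\cdot x\rangle\le\kappa\|n\|_*$ for all $n\in\mathbb Z^m$, then some $z\in\mathbb Z^m$ has $\|z-x\|\le\kappa m2^{m(m-1)/4}$.*

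*Proof.* By [12], $\mathbb Z^m$ has a basis $v_1,\dots,v_m$ with $\prod_i\|v_i\|\le2^{m(m-1)/4}\,\mathrm{vol}$, where $\mathrm{vol}$ is its covolume for this inner product. Let $v_i^*\in\mathbb Z^m$ be the dual basis. The distance from $v_i$ to the span of the other vectors is $1/\|v_i^*\|_*$. Hadamard's inequality gives $\mathrm{vol}\le\|v_i^*\|_*^{-1}\prod_{l\ne i}\|v_l\|$, and so $\|v_i\|\|v_i^*\|_*\le2^{m(m-1)/4}$.

Obtain $z$ by rounding each coefficient in $x=\sum_i(v_i^*\cdot x)v_i$ to a nearest integer. Then $\|z-x\|\le\sum_i\langle v_i^*\cdot x\rangle\|v_i\|\le\kappa\sum_i\|v_i^*\|_*\|v_i\|$. □

*Proof of Theorem 1.* Fix $j\ge1$. Put $\tau=(j+\frac12)D$, $w=2(1+\tau)\Omega^{-1-\beta}$ and $x=\tau\omega+\theta$. Define a linear surjection $M:\mathbb R^{m+1}\to\mathbb R^m$ by

$$(My)_k=\omega_k\,(y_0/\Omega+wy_k).$$

The quotient norm $\|v\|=\min\{|y|:My=v\}$ is an inner-product norm. Its dual satisfies

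$$\|n\|_*^2=|M^\top n|^2=(n\cdot\omega)^2/\Omega^2+w^2\textstyle\sum_kn_k^2\omega_k^2.$$

By Lemma 1 and Cauchy–Schwarz, $\langle n\cdot x\rangle\le\sqrt m\,\|n\|_*$ for all $n\in\mathbb Z^m$. Lemma 2 gives $y$ with $|y|\le K$ and $x+My\in\mathbb Z^m$. With $\tau'=\tau+y_0/\Omega$, this says that $\tau'+wy_k$ is a tick of clock $k$.

Let $t_{j,k}$ be a tick of clock $k$ nearest to $\tau'$. Since $\omega_k\ge\Omega$, we have $|t_{j,k}-\tau'|\le\min\{Kw,1/\Omega\}$. Therefore $|t_{j,k}-\tau|\le(K+1)/\Omega<D/2$ and $|I_j|\le2Kw$.

A window that meets $[0,t]$ has $jD<t$, and hence $\tau\le2t$. There are at most $t/D\le t\Omega/(2K)$ such windows, each of length at most $4K(1+2t)\Omega^{-1-\beta}$. Their total length is at most $2t(1+2t)\Omega^{-\beta}$, which gives (4). □

## Appendix B Proof of Theorem 2

Let $s$ and $s^\circ$ be the trajectories of $a$ and $a^\circ$ under the same noise. Write $\|\cdot\|_2$ for the $L^2$ norm of a random variable, and put

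$$G_g(t)=\int_0^t\big[g(s_u^\circ,a_u)-g(s_u^\circ,a_u^\circ)\big]du.$$

**Lemma 3.** *Let $a$ be the Coincidence Rounding of $a^\circ$. Let $g$ be real-valued, bounded by 1 and 1-Lipschitz in $s$. For the class $\mathcal C_\beta$, assume also (2). Then $\|G_g(t)\|_2\le C(1+t)^2\Omega^{-\beta}$.*

*Proof.* The deficits $\Delta_b$ sum to zero, so $\Delta_{b_j}(u_j)\ge0$. On $[u_j,u_{j+1})$ only $\Delta_{b_j}$ can decrease, and it decreases by at most $u_{j+1}-u_j\le2D$. By induction, $\Delta_b\ge-2D$ at all times. Hence $|\Delta_b|\le2D|\mathcal A|\le C/\Omega$.

Outside the windows $a=\hat a$. By (4), replacing $a$ with $\hat a$ changes $G_g(t)$ by at most $8(1+t)^2\Omega^{-\beta}$. After this replacement, $G_g(t)$ becomes $-S_g(t)$, where

$$S_g(t)=\sum_b\int_0^tg(s_u^\circ,b)\,d\Delta_b(u).$$

For the class $\mathcal D$, the map $u\mapsto g(s^\circ_u,b)$ is 1-Lipschitz. Integration by parts gives $|S_g(t)|\le C(1+t)/\Omega$, as required.

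For the class $\mathcal C_\beta$, let $\ell=\Omega^{-1/2}$. Fix a smooth even probability density $\eta$ supported in the unit ball, and put $\eta_\ell=\ell^{-d}\eta(\cdot/\ell)$. Let $\tilde g=g*\eta_\ell$, with the convolution taken in $s$. Then $\tilde g-g$ and $\nabla^2\tilde g$ are the integrals of $\frac12[g(s+y)+g(s-y)-2g(s)]$ against $\eta_\ell(y)$ and $\nabla^2\eta_\ell(y)$, respectively. Consequently,

$$|\tilde g-g|\le\Omega^{-\beta},\qquad|\tilde g|\le1,\qquad|\nabla\tilde g|\le1,\qquad|\nabla^2\tilde g|\le C\Omega^{1-\beta}.$$

In particular, $|S_g(t)-S_{\tilde g}(t)|\le2t\Omega^{-\beta}$. Each $\Delta_b$ is adapted with Lipschitz paths, so Itô's formula gives

$$\int_0^t\tilde g\,d\Delta_b=\tilde g(s^\circ_t,b)\Delta_b(t)-\int_0^t\Delta_b\Big(\nabla\tilde g\cdot f+\tfrac12\mathrm{tr}(\sigma\sigma^\top\nabla^2\tilde g)\Big)du-\int_0^t\Delta_b\,\nabla\tilde g^\top\sigma\,dW_u.$$

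Here $\tilde g$ is evaluated at $(s_u^\circ,b)$, $f$ at $(s_u^\circ,a_u^\circ)$, and $\sigma$ at $s_u^\circ$. By the Itô isometry, the right side has $L^2$ norm at most $C\Omega^{-1}(1+t\Omega^{1-\beta}+\sqrt t)\le C(1+t)\Omega^{-\beta}$. Summing over $b$ completes the proof. □

**Lemma 4.** *If two controls $a,a^\circ$ satisfy $\|G_f(t)\|_2+\|G_r(t)\|_2\le\varepsilon(1+t)^2$ for all $t$, then $|J(a)-J(a^\circ)|\le C\varepsilon$.*

*Proof.* The process $Y=s-s^\circ-G_f$ starts at zero and satisfies

$$dY=[f(s,a)-f(s^\circ,a)]\,dt+[\sigma(s)-\sigma(s^\circ)]\,dW.$$

Let $\mu=(1+\lambda)/2<1$. By Itô's formula, for almost every $t$,

$$\frac d{dt}\|Y\|_2^2\le2\lambda\big(\|Y\|_2+\|G_f\|_2\big)^2\le2\mu\|Y\|_2^2+C\|G_f\|_2^2.$$

Grönwall's inequality gives $\|Y_t\|_2\le C\varepsilon e^{\mu t}$, and hence $\|s_t-s_t^\circ\|_2\le C\varepsilon e^{\mu t}$. Integrating $e^{-t}dG_r$ by parts,

$$J(a)-J(a^\circ)=\int_0^\infty e^{-t}\,\mathbb E\big[r(s_t,a_t)-r(s_t^\circ,a_t)+G_r(t)\big]dt.$$

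Since $\mu<1$, this is at most $C\varepsilon$ in absolute value. □

*Proof of Theorem 2.* The action $b_j$ is known at time $u_j\le t_{j,k}$, so $a$ is a persistent control. Apply Lemma 3 to $r$ and to each coordinate of $f$, and then apply Lemma 4. □

## Appendix C Proof of Theorem 3

Call a joint action *positive* if all its signs are $+1$, and *negative* if all are $-1$. Put $T=1/\lceil16\Omega\rceil$, so that $1/(17\Omega)\le T\le1/(16\Omega)$.

**Lemma 5.** *Let $\beta>0$. At least $1/(8T)$ of the intervals $[iT,(i+1)T]\subseteq[0,1]$, $i\in\mathbb Z$, are stiff in the following sense. Any path of a persistent control that takes both a positive and a negative action in the interval has $\mathrm{dis}=1$ there for a time of at least $T^{1+\beta}$.*

*Proof.* Let $n$ be a beat with $H(n)=\Omega$. Put $\nu=|n\cdot\omega|$, $\phi(t)=n\cdot(t\omega+\theta)$ and $U=\{t\in[0,1]:\langle\phi(t)\rangle\ge\frac18\}$.

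If $\nu\ge1$, then $[0,1]$ contains $\lfloor\nu\rfloor\ge\nu/2$ full periods of $\langle\phi\rangle$, so $|U|\ge\frac38$. If $\nu<1$, then $\langle\phi(0)\rangle\ge\frac14$, so $[0,\frac18]\subseteq U$. In both cases at least $1/(8T)$ of the intervals meet $U$. On each of them, $\langle\phi\rangle\ge\frac18-\nu T\ge\frac1{16}$.

On such an interval, the path has finitely many constant pieces. Suppose that both a positive and a negative piece occur. Choose two pieces of opposite signs with only pieces of $\mathrm{dis}=1$ between them. Let $u$ be the end of the earlier one and $v\ge u$ the start of the later one. Every variable $k$ changes at some tick $t_k\in[u,v]$. Thus $\phi(u)\equiv\sum_kn_k\omega_k(u-t_k)\pmod1$, and

$$\tfrac1{16}\le\|n\|_\omega(v-u)\le\Omega^{1+\beta}(v-u).$$

It follows that $v-u\ge\Omega^{-1-\beta}/16\ge T^{1+\beta}$. □

*Proof of Theorem 3.* If $\Omega<2$, the upper bounds hold because every loss is at most 2. Otherwise Theorem 2 gives $\mathcal E\le C\Omega^{-\beta}$. The tasks below use one state coordinate, and any other coordinates stay constant.

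*Lower bound for the regulator.* Fast alternation between a positive and a negative action shows that $V^*=0$. Fix a path of a persistent control and a stiff interval, and let $\delta$ be the time spent there with $\mathrm{dis}=1$.

If $\delta\ge T^{1+\beta}/8$, the undiscounted cost on the interval is at least $T^{1+\beta}/16$. Otherwise, by stiffness, $\dot s$ has a fixed sign outside a set of measure $\delta<T/8$. For every $u$ in the first half of the interval, we then have

$$|s_{u+T/2}-s_u|\ge T/2-2\delta\ge T/4.$$

So one of $|s_u|$ and $|s_{u+T/2}|$ is at least $T/8$. Integrating over $u$, the cost is at least $\frac T4(T/8)^\beta$.

There are at least $1/(8T)$ stiff intervals, and the discount factor on them is at least $e^{-1}$. Hence the loss is at least $\Omega^{-\beta}/C$. For $\beta=1$ the task belongs to $\mathcal D$, which settles that class.

*Upper bound for the regulator.* Let $\Omega\ge2$, and take the ticks of Theorem 1 with $t_{0,k}=0$. At $t_{j,k}$, give variable $k$ the sign $-1$ if $s_{t_{j,1}}>0$, and $+1$ otherwise. The state is deterministic and depends only on variable 1, so these signs can be computed in advance. Since $t_{j+1,1}-t_{j,1}\le2D$, induction gives $|s_t|\le2D$. Disagreement occurs only in the windows. By (4) and integration by parts, its discounted duration is at most $20\,\Omega^{-\beta}$. The loss is therefore at most $C\Omega^{-\beta}$.

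*Lower bound for $\mathcal C_\beta$.* Take $s_t=W_t$ and

$$r(s,a)=\tfrac12T^\beta\chi_1(a^1)\cos(s/\sqrt T)-\tfrac12\,\mathrm{dis}(a).$$

This reward is bounded by 1, and is 1-Lipschitz because $\beta\ge\frac12$. Its second differences are at most $\frac12T^\beta\min\{4,y^2/T\}\le2|y|^{2\beta}$. So the task belongs to $\mathcal C_\beta$.

Write $X_t=\cos(W_t/\sqrt T)$. The optimal unconstrained control earns $\frac12T^\beta|X_t|$ at every time. Thus $V^*-J(a)=\mathbb E\int_0^\infty e^{-t}\rho_t\,dt$, where

$$\rho_t=\tfrac12T^\beta\big(|X_t|-\chi_1(a_t^1)X_t\big)+\tfrac12\,\mathrm{dis}(a_t)\ge0.$$

Fix a stiff interval $I=[iT,(i+1)T]$, and let $B_u=(W_{(i+u)T}-W_{iT})/\sqrt T$. The event $\sup_{u\in[0,1]}|B_u-2\pi u|\le\pi/6$ has an absolute probability $p_0>0$. For any $x$, the angle $x+2\pi u$ lies within $\pi/6$ of a prescribed angle modulo $2\pi$ for a set of $u\in[0,1]$ of measure $\frac16$. On this event, each of $X_t\ge\frac12$ and $X_t\le-\frac12$ therefore holds for a time of at least $T/6$ in $I$.

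If both positive and negative actions occur in $I$, stiffness gives $\int_I\rho\ge T^{1+\beta}/2$. If no negative action occurs, then $\rho_t\ge T^\beta/2$ whenever $X_t\le-\frac12$. The case of no positive action is symmetric. Hence $\mathbb E\int_I\rho\ge p_0T^{1+\beta}/12$. Summing over the stiff intervals gives $V^*-J(a)\ge p_0T^\beta/(96e)\ge\Omega^{-\beta}/C$. □

## Appendix D Proofs of Corollaries 1–3

*Proof of Corollary 1.* Consider the optimality equation of [11], with indices modulo $L$:

$$Q_i(s,a)=R(s,a)+\gamma\,\mathbb E_{s'\sim P(\cdot|s,a)}\max_{a'}Q_{i+1}(s',a').$$

Here $a'$ must agree with $a$ in every variable $k$ with $c^k\nmid i+1$. By contraction, the equation has a unique bounded Borel solution. Under any persistent control,

$$\textstyle\sum_{j<i}\gamma^jR(s_{jh},a_{jh})+\gamma^iQ_i(s_{ih},a_{ih})$$

is a supermartingale. Under the greedy $c$-persistent policy it is a martingale. So both optimal values equal $\max_aQ_0(s_0,a)$.

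For $c=(1,\dots,1)$ the effective frequency is $1/h$. By Theorem 3, the non-persistent optimum of $\mathcal M_h$ lies in $[V^*-Ch^\beta,V^*]$. For the given $c$ we have $h\le1/(\Omega\max_kc^k)$. The worst-case gap therefore lies between $\mathcal E-C(\Omega\max_kc^k)^{-\beta}$ and $\mathcal E$, and Theorem 3 applies. □

*Proof of Corollary 2.* The upper bound is trivial if some component has effective frequency below 2. Otherwise, apply Coincidence Rounding separately to the variables of each component $B$. The proof of Lemma 3 uses only that $s^\circ$ has drift and diffusion bounded by 1, with no diffusion in $\mathcal D$. It therefore applies to each $r_F$ and each coordinate of $f_F$ with $F\subseteq B$, with the effective frequency of $B$. Sum over $F$ and apply Lemma 4.

For the lower bound, use the tasks of Appendix C on the variables of $B$, with $\mathrm{dis}$ replaced by $|\mathcal F|^{-1}\sum_{F\in\mathcal F,\,F\subseteq B}\mathrm{dis}(a^F)$. These tasks are $\mathcal F$-factored. The new penalty vanishes when all signs in $B$ agree, and by connectedness it is at least $2^{-m}$ otherwise. So $V^*$ is unchanged, and every control loses at least $2^{-m}$ times its previous loss. □

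*Proof of Corollary 3.* If $\delta=0$, then $\Omega=N$. Let $\delta>0$. The beat $n=\lceil1/\delta\rceil(-q,1)$ has $1\le n\cdot\omega\le2$ and $\|n\|_\omega\le5qN/\delta$. Hence $\Omega\le\min\{N,(5qN/\delta)^{1/(1+\beta)}\}$.

Conversely, let $n$ be a beat with $H(n)\le N/2$. Then $|n_2|N\le(N/2)^2$, so $|n_2\delta|\le N/4$. Since $n\cdot\omega=(n_1+qn_2)N+n_2\delta$, this forces $n_1=-qn_2$ and $|n_2|\ge1/\delta$. Thus $\|n\|_\omega\ge2qN/\delta$, and $\Omega\ge\min\{N/2,(2qN/\delta)^{1/(1+\beta)}\}$. Now apply Theorem 3. □

## Appendix E Proofs of Theorems 4 and 5

Put $p=1+\beta$, so that $j+\beta(j-1)=1+p(j-1)$. We use Minkowski's linear forms theorem [5]: if real linear forms $L_1,\dots,L_j$ in $j$ variables have determinant $\pm B_1\cdots B_j$ with all $B_i>0$, then some nonzero integer vector $n$ has $|L_i(n)|\le B_i$ for all $i$.

**Lemma 6.** *For $1\le j\le m$, let $Z=(\omega_1\cdots\omega_j)^{1/(1+p(j-1))}$. Then $\underline\Omega(\omega)\le2mZ$.*

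*Proof.* Consider vectors supported on the first $j$ coordinates. Apply Minkowski's theorem to the forms $n\cdot\omega,\,n_2\omega_2,\dots,n_j\omega_j$ with bounds $Z,Z^p,\dots,Z^p$. The resulting $n\ne0$ has $|n\cdot\omega|\le Z$ and $\|n\|_\omega\le Z+2(j-1)Z^p\le2mZ^p$. □

*Proof of Theorem 4.* Let $|n|_N=\max_k|n_k|N_k$, which is at most $\|n\|_\omega$. The number of vectors with exactly $j$ nonzero entries and $|n|_N\le y$ is at most

$$\binom mj\frac{(2y)^j}{N_1\cdots N_j}\le Cy^j\Lambda^{-1-p(j-1)}. \tag{7}$$

*Upper bound.* Lemma 6 and $\omega_k\le2N_k$ give a vector $n\ne0$ with $H(n)\le4m\Lambda$. Since $\omega$ is integral, $n$ is a beat for every $\theta$ unless $n\cdot\omega=0$.

By (7), at most $C\Lambda^\beta$ nonzero vectors have $|n|_N\le(4m\Lambda)^p$. A vector with one nonzero entry is never orthogonal to $\omega$. Any other nonzero vector is orthogonal to $\omega$ with probability at most $1/N_2$, as we see by conditioning on all frequencies except the last one in its support. Finally, $\Lambda^\beta\le N_2^{2\beta/(2+\beta)}\le N_2^{2/3}$. The upper bound thus fails with probability at most $CN_2^{-1/3}$.

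*Lower bound.* Put $Z=\varepsilon\Lambda<N_1$. Since $\Omega\ge1$, we may assume $Z>1$. If $\Omega(\omega,\theta)<Z$ for some $\theta$, then some $n\ne0$ has $|n\cdot\omega|\le Z$ and $|n|_N\le Z^p$. This $n$ has at least two nonzero entries, because $Z<N_1$.

Fix a nonzero $n$ with $|n|_N\le Z^p$, and let $k$ attain the maximum in $|n|_N$. Then $|n_k|\le Z^p/N_1\le Z$. Conditioning on the other frequencies,

$$\Pr\big(|n\cdot\omega|\le Z\big)\le\frac{2Z/|n_k|+1}{N_k}\le\frac{3Z}{|n|_N}.$$

Sum over the shells $y/2<|n|_N\le y$ with $y=2^{-i}Z^p$, using (7). The failure probability is at most

$$C\sum_{j=2}^m\sum_{i\ge0}Z\,(2^{-i}Z^p)^{j-1}\Lambda^{-1-p(j-1)}\le C\sum_{j=2}^m\varepsilon^{1+p(j-1)}\le C\varepsilon^{2+\beta}.\qquad\square$$

*Proof of Theorem 5.* Beats are nonzero, so $\Omega\ge\underline\Omega$. Let $n$ attain $\underline\Omega$. For uniform $\theta$, the number $n\cdot\theta$ is uniform modulo 1, so $n$ is a beat with probability at least $\frac12$.

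For $\omega\in[N,2N]^m$, every $n\ne0$ has $\|n\|_\omega\ge N$, which gives the lower bound. Lemma 6 with $j=m$ gives the upper bound. For equal frequencies, $n=(1,-1,0,\dots,0)$ has $H(n)=(2N)^{1/p}$.

For the equal-tempered frequencies, let $\alpha=2^{1/m}$ and $n\ne0$. Since $x^m-2$ is irreducible, $\xi=\sum_kn_k\alpha^{k-1}=n\cdot\omega/N$ is a nonzero algebraic integer in the degree-$m$ field $\mathbb Q(\alpha)$. Its images under the $m$ complex embeddings have modulus at most $\|n\|_\omega/N$, and their product is a nonzero integer. Hence

$$N^m\le|n\cdot\omega|\,\|n\|_\omega^{m-1}\le H(n)^{1+p(m-1)},$$

which gives $\underline\Omega(\omega)\ge N^{m/(m+\beta(m-1))}$. □
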